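\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\med}{med}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{The optimal penalty for batch active learning\\ with model selection in the regression problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression when the points to be labelled are drawn in one batch and the estimator must compete with the best of $M$ linear models. Fermin and Lude\~na proved an oracle inequality for this problem with leading constant larger than one and a remainder of order $1/(p_{\min}\sqrt n)$. We prove one with leading constant one and a fast remainder, without boundedness assumptions and with sampling probabilities that may vanish. Its penalty is matched by a lower bound for each individual collection of models and each scheme, up to an absolute constant when the failure probability is at most $1/M$. Minimizing the penalty gives a design whose size is within a logarithmic factor of that of any batch model selection procedure of comparable accuracy. It can be exponentially smaller than the size required by Christoffel sampling.
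\end{abstract}

\section{Introduction}

Let $t_1,\ldots,t_n$ be known points with labels
\begin{equation}\label{model}
y_i=x_0(t_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $x_0$ is arbitrary and the errors are i.i.d.\ and centered. Labels are costly, so $y_i$ is requested only with a probability $p_i$ fixed in advance. Given linear models $S_1,\ldots,S_M$, we want an estimator whose quadratic risk $L$ is close to that of the best element of the best model. We also want to know which probabilities make this possible.

\citet{SR} proposed choosing the sample and the model together. \citet[Theorem 2.5.1]{FL} gave a bound in probability for this problem, of the form
\begin{equation}\label{FLbound}
L(\hat x)\le\frac{1+\gamma}{1-4\gamma}\min_m\{L(x_m)+\text{penalty}\},
\end{equation}
where $x_m$ is the best element of $S_m$. They assume a bounded, nearly orthonormal dictionary, a known uniform bound on $x_0-x_m$, and $p_i\ge p_{\min}>0$. Up to logarithms, their penalty has terms of order $1/(p_{\min}\sqrt n)$ and $\dim S_m/(\gamma np_{\min}^2)$.

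Later work is based on leverage scores. For one model of dimension $d$, \citet{CP} reach the factor $1+\eta$ with constant probability from $O(d/\eta)$ labels, which is optimal in the worst case. For a finite family of kernels, \citet{MM} obtain the factor $9+8/\delta$ with probability $1-\delta$. For unions of subspaces, \citet{ACD1,ACD2} obtain a constant factor in expectation by sampling from the Christoffel function of the set of differences. \citet{GKMMZ} reach $1+\eta$ over an arbitrary constraint set, with a sample size proportional to $\eta^{-2}$ and to an effective dimension. They also show that $\eta^{-2}$ cannot be avoided if the estimator must stay in a nonconvex set. These works give sufficient conditions, and lower bounds for particular instances. They do not determine what a given scheme can achieve for a given collection of models.

This article addresses that question. We attach two label-free indices $\alpha$ and $\beta$ to a subspace and a scheme, and use the penalty
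\[
\pen(m,p,\delta)=\alpha_1(S_m,p)+\max_j\beta_{\log(M/\delta)}(S_m+S_j,p).
\]
The first term is the cost of fitting $S_m$. The second is the cost of comparing it with the other models. Theorem \ref{main} bounds $L(\hat x)$ by $(1+C\pen(m,p,\delta))L(x_m)$ plus a noise term that does not depend on $p$. Theorem \ref{lower} bounds both costs from below for every collection and every batch design, including designs with dependent draws. Under the assumptions behind \eqref{FLbound}, for nested models, the leading constant becomes one and the remainder is of order $\dim S_m/(np_{\min})$ up to logarithms.

Several ideas are borrowed. Like \citet{Aud} and \citet{LR}, we average the fitted models instead of selecting one, and our weights are a pairwise version of $Q$-aggregation. For passive i.i.d.\ data, heavy-tailed aggregation is treated by \citet{Men} under norm equivalence and by \citet{MVZ} under a bounded conditional second moment. Pairwise median-of-means comparisons appear in \citet{KLL}. Our indices balance the bias and variance of linear estimators, as in \citet{Don} and \citet{JN}. Related programs were used for means under a given sampling law by \citet{CVV} and \citet{MZJW}, and for regression under covariate shift by \citet{LHL} and \citet{PWX}.

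Section \ref{prelim} defines the indices and the estimator and states the oracle inequality. Section \ref{seclower} gives the lower bounds and their consequences for the sample size. The proofs are collected in Section \ref{apen}.

\section{Preliminaries}\label{prelim}

\subsection{Basic assumptions}

We keep the moment condition of \citet{FL}.
\begin{description}
\item[MC] $\E\varepsilon_i=0$, $\E\varepsilon_i^2=\sigma^2$ with $\sigma$ known, and $\E|\varepsilon_i|^r\le\sigma^r r!/2$ for all integers $r\ge3$.
\end{description}
We allow $\sigma=0$. Then $y$ is an arbitrary fixed vector, which is the usual agnostic setting of active regression.

Errors are measured by $n^{-1}\sum_iq(t_i)x(t_i)^2$, with known weights $0<q(t_i)\le Q$. From now on the $i$th coordinate of $y$, of $x_0$ and of every model element is multiplied by $\sqrt{q(t_i)/n}$. The norm becomes the Euclidean norm of $\RR^n$, and \eqref{model} reads $y=x_0+\xi$ with $\xi_i=\sqrt{q(t_i)/n}\,\varepsilon_i$. Put
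\[
L(x)=\|x-x_0\|^2+\E\|\xi\|^2,\qquad \nu=\sigma^2Q/n.
\]
This $L$ is the risk in \eqref{FLbound}.

The models are arbitrary subspaces $S_m\subset\RR^n$ of dimensions $d_m\ge1$. We write $R_m$ and $R_{mj}$ for the orthogonal projectors onto $S_m$ and $S_m+S_j$, so that $x_m=R_mx_0$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The canonical basis is $(e_i)$, and $C$ is an absolute constant that may change from line to line. Throughout,
\[
0<\delta\le1/16,\qquad \ell_0=\log(1/\delta),\qquad \ell_*=\log(M/\delta),\qquad c_0=2^{-15}.
\]
Condition [MC] enters only through the following standard bound.

\begin{lema}\label{noise}
There is an absolute constant $C_1$ such that, under [MC], for every matrix $B$ with $n$ columns and every $\ell\ge1$,
\[
P\big(\|B\varepsilon\|^2>C_1\sigma^2(\|B\|_F^2+\ell^2\|B\|^2)\big)\le e^{-2\ell}.
\]
\end{lema}

\subsection{Sampling schemes and their indices}

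A scheme is a vector $p\in[0,1]^n$. Label $i$ is observed with probability $p_i$, independently of the other draws and of the noise. Let $U=\{i:p_i<1\}$, and define the box
\[
\mathcal B(a,\ell)=\{g\in\RR^n: g_i^2\le ap_i/\ell\text{ for all }i\in U\}.
\]
For a subspace $S$ with orthogonal projector $R$, and for $\ell\ge1$, set
\begin{align*}
\alpha_\ell(S,p)&=\min\{a\ge0:\ \exists A\in\RR^{n\times n},\ \|R-A\|^2\le a,\ \|Ae_i\|^2\le ap_i/\ell\ \ \forall i\in U\},\\
\beta_\ell(S,p)&=\min\{a\ge0:\ \operatorname{dist}^2(h,\mathcal B(a,\ell))\le a\text{ for all unit vectors }h\in S\}.
\end{align*}
Both indices allow a small bias in exchange for a small sampling variance. The first does so for the whole projector and is the value of a semidefinite program. The second treats one direction at a time.

Both lie in $[0,1]$, are nonincreasing and lower semicontinuous in $p$, and are nondecreasing in $S$ and in $\ell$. For the monotonicity of $\alpha$ in $S$, multiply $A$ on the left by the smaller projector. In the same way we may always take $A=RA$. The choices $g=A^th$ and $A=R$ give
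\begin{equation}\label{lev}
\beta_\ell(S,p)\le\alpha_\ell(S,p)\le\ell\max_{i\in U}R_{ii}/p_i,
\end{equation}
with $0/0=0$. For $s\ge1$ the definitions also give
\begin{equation}\label{scale}
\alpha_{s\ell}(S,p)\le s\,\alpha_\ell(S,p),\qquad \alpha_{s\ell}(S,1\wedge sp)\le\alpha_\ell(S,p),
\end{equation}
and likewise for $\beta$.

We now introduce importance weights. A \emph{$k$-sample} is a random diagonal matrix $D$ with independent entries defined as follows. If $p_i\in\{0,1\}$, then $D_{ii}=p_i$. Otherwise $D_{ii}=k/p_i$ with probability $p_i/k$, and $D_{ii}=0$ with the remaining probability.

Among $k$ independent Bernoulli$(\rho/k)$ variables, at least one is nonzero with probability at most $\rho$. They can therefore be simulated from one Bernoulli$(\rho)$ variable so that they all vanish whenever it does. Hence the observed sample yields three independent $3$-samples, which we call its \emph{thirds}. In turn, each third yields $k$ independent $3k$-samples for any integer $k$. None of this requires further labels.

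Let $D$ be a $k$-sample and $z$ a fixed vector. Let $A$ attain $\alpha_\ell(S,p)$ and let $g\in\mathcal B(a,\ell)$. Both $Ae_i$ and $g_i$ vanish when $p_i=0$. So $A(D-I)z$ and $\langle g,(D-I)z\rangle$ are sums of independent centered terms over the indices with $0<p_i<1$, for which $\E(D_{ii}-1)^2\le k/p_i$. It follows that
\begin{equation}\label{var}
\E\|(AD-R)z\|^2\le(1+k/\ell)\,\alpha_\ell(S,p)\|z\|^2,\qquad
\E\langle g,(D-I)z\rangle^2\le(k/\ell)\,a\|z\|^2.
\end{equation}

\subsection{Estimation in a fixed model}

Fix a subspace $S$ of dimension $d\ge1$, with projector $R$. The fit is built in two steps. The first reaches a constant factor without any prior bound on $y$.

\begin{lema}\label{pilot}
There is an estimator $v\in S$, computed from the first third, with the following property. If $\alpha_{\log(d/\delta)}(S,p)\le c_0$, then for every fixed $y$ we have $\|v-Ry\|\le3\|y-Ry\|$ with probability at least $1-\delta/4$.
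\end{lema}

The second step estimates the projection of a residual.

\begin{lema}\label{refine}
There is an estimator $\hat z\in S$, computed from the coordinates of $z$ in the second third, such that for every fixed $z$, with probability at least $1-\delta^2$,
\[
\|\hat z-Rz\|^2\le C\big(\alpha_1(S,p)+\beta_{\ell_0}(S,p)\big)\|z\|^2.
\]
\end{lema}

Condition on the first third, apply Lemma \ref{refine} to $z=y-v$, and put $\hat x_S=v+\hat z$. Then $\hat x_S-Ry=\hat z-Rz$, and $\|z\|^2\le10\|y-Ry\|^2$ on the event of Lemma \ref{pilot}. This proves the next statement.

\begin{thm}\label{fixed}
If $\alpha_{\log(d/\delta)}(S,p)\le c_0$, then for every fixed $y$, with probability at least $1-\delta/2$,
\[
\|\hat x_S-Ry\|^2\le C\big(\alpha_1(S,p)+\beta_{\ell_0}(S,p)\big)\|y-Ry\|^2.
\]
\end{thm}

\subsection{Model selection and active learning}

Write $\hat x_m$ for the fit in $S_m$. It is defined whether or not the condition of Theorem \ref{fixed} holds. Set
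\[
\beta_{mj}=\beta_{\ell_*}(S_m+S_j,p),\qquad \pen(m,p,\delta)=\alpha_1(S_m,p)+\max_j\beta_{mj}.
\]
The estimator will compete with every model $m$ that satisfies the following label-free condition.
\begin{description}
\item[AP] $\alpha_{\log(d_m/\delta)}(S_m,p)\le c_0$ and $\max_j\beta_{mj}\le c_0$.
\end{description}

We compare the fits on the last third. Take an odd integer $k\in[16\ell_*,17\ell_*]$ and split this third into independent $3k$-samples $D_1,\ldots,D_k$. For each pair put
\[
\Delta_{jm}=\|\hat x_m-\hat x_j\|,\qquad h_{jm}=\frac{\hat x_m-\hat x_j}{\Delta_{jm}},\qquad z_{jm}=y-\frac{\hat x_m+\hat x_j}2,
\]
with $h_{jm}=0$ if $\Delta_{jm}=0$. Let $g_{jm}$ be the point of $\mathcal B(\beta_{mj},\ell_*)$ nearest to $h_{jm}$. We estimate $L(\hat x_j)-L(\hat x_m)$ by the antisymmetric array
\[
\hat\Gamma_{jm}=2\Delta_{jm}\med_{t\le k}\,\langle g_{jm},D_tz_{jm}\rangle .
\]
Fix numbers $\Lambda_1,\ldots,\Lambda_M\ge0$, the default being zero, and let
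\[
H_{jm}=\hat\Gamma_{jm}+(\Lambda_j-\Lambda_m)+4C_1\nu(d_j-d_m)+\tfrac12\Delta_{jm}^2 .
\]
Choose a probability vector $\lambda$ such that
\begin{equation}\label{game}
\sum_j\lambda_jH_{jm}\le\lambda^tH\lambda\qquad\text{for all }m.
\end{equation}
One exists by Kakutani's fixed point theorem, applied to $\lambda\mapsto\arg\max_\mu\lambda^tH\mu$ on the simplex. The final estimator is $\hat x=\sum_j\lambda_j\hat x_j$. Our main result is the following.

\begin{thm}\label{main}
Assume [MC] and take $\Lambda=0$. For every collection of models and every scheme $p$, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
L(\hat x)\le\min_m\Big\{\big(1+C_2\pen(m,p,\delta)\big)L(x_m)+C_2\nu(d_m+\ell_*^2)\Big\}.
\end{equation}
Here $C_2$ is an absolute constant and the minimum runs over the models satisfying [AP]. For general $\Lambda$, the same holds with the expression in braces replaced by
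\begin{equation}\label{oracle2}
L(x_m)+\Lambda_m+\max_j\big[C_2(\alpha_1(S_m,p)+\beta_{mj})L(x_m)-\Lambda_j\big]+C_2\nu(d_m+\ell_*^2).
\end{equation}
\end{thm}

\begin{rem}
The penalty is deterministic. It can be minimized over any set of schemes before sampling, and no union bound over the candidates is needed.
\end{rem}

\begin{rem}\label{compare}
To compare with \eqref{FLbound}, suppose that $p_i\ge p_{\min}$ and that, before rescaling, $S_m$ is spanned by $d_m$ dictionary functions bounded by $c_m$. Suppose also that the functions spanning each $S_m+S_j$ have Gram matrix at least $I/2$. For nested models and large $n$, this follows from condition [AS] of \citet{FL}. Their assumptions also supply a known bound $\bar L\ge\max_mL(x_m)$.

Put $a_m=2Qc_m^2d_m/(np_{\min})$. By \eqref{lev}, $\alpha_\ell(S_m,p)\le\ell a_m$ and $\beta_{mj}\le\ell_*(a_m+a_j)$. Retain the models with $2a_m\log(Md_m/\delta)\le c_0$, so that [AP] holds, and take $\Lambda_j=C_2\ell_*a_j\bar L$. Then \eqref{oracle2} gives, over the retained models,
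\[
L(\hat x)\le\min_m\Big\{L(x_m)+C\bar L\,\frac{Qc_m^2d_m\log(M/\delta)}{np_{\min}}+C\sigma^2Q\,\frac{d_m+\log^2(M/\delta)}n\Big\}.
\]
The leading constant is one, the term $1/(p_{\min}\sqrt n)$ is gone, and $p_{\min}^{-2}$ has become $p_{\min}^{-1}$.
\end{rem}

\section{Lower bounds: optimality of the penalty}\label{seclower}

\subsection{Error bounds for an arbitrary batch design}

The lower bounds hold already for $\sigma=0$, where \eqref{oracle} is purely multiplicative. A \emph{batch design} is any random set $J\subset\{1,\ldots,n\}$ drawn without looking at the labels. An estimator is any function of $J$, of $y_J$ and of auxiliary randomness. Let $\pi_i=P(i\in J)$, and define the scheme $\pi^+$ by
\[
\pi_i^+=\pi_i\ \text{ if }\pi_i\le1/8,\qquad \pi_i^+=1\ \text{ otherwise}.
\]
Thus $\sum_i\pi_i^+\le8\,\E|J|$. For a finite number $\eta_m\ge0$, consider the guarantee
\begin{equation}\label{guar}
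P\big(\|\tilde x-y\|^2\le(1+\eta_m)\|y-R_my\|^2\big)\ge1-\delta\qquad\text{for every }y\in\RR^n .
\end{equation}

\begin{thm}\label{lower}
Fix any collection of models, any batch design and any estimator $\tilde x$.
\begin{enumerate}[(i)]
\item If \eqref{guar} holds for all $m$, then $\eta_m\ge\beta_{\ell_0}(S_m+S_j,\pi^+)/64$ for all $m$ and $j$.
\item Suppose that \eqref{guar} holds for a given $m$. If $\tilde x$ takes values in $S_m$, then $\eta_m\ge\alpha_1(S_m,\pi^+)/1600$. The same is true if $\tilde x$ takes values in $\bigcup_jS_j$ and no model strictly contains $S_m$.
\end{enumerate}
\end{thm}

Call a batch procedure an \emph{$\eta$-accurate model selection procedure} if its output satisfies \eqref{guar} with $\eta_m=\eta$ for all $m$, and at least one of the following holds:
\begin{itemize}
\item the output lies in one of the models, as in \citet{FL};
\item for each $m$, the procedure also reports a fit in $S_m$ that satisfies \eqref{guar} for this $m$, as ours does.
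\end{itemize}
Every model is contained in a maximal one, and $\alpha$ is monotone in $S$. So in either case Theorem \ref{lower} gives
\begin{equation}\label{nec}
\alpha_1(S_m,\pi^+)+\max_j\beta_{\ell_0}(S_m+S_j,\pi^+)\le C_3\eta\quad\text{for all }m,\qquad C_3=1664.
\end{equation}

\begin{rem}
If $\delta\le1/M$, then $\ell_*\le2\ell_0$, and \eqref{scale} turns \eqref{nec} into $\max_m\pen(m,\pi^+,\delta)\le2C_3\eta$. Take a scheme $p$ with entries in $[0,1/8]\cup\{1\}$ for which all models satisfy [AP]. No model selection procedure with inclusion probabilities $p$ can then improve the accuracy $C_2\max_m\pen(m,p,\delta)$ by more than an absolute constant. For procedures that report their fits, the same holds separately for each $m$.
\end{rem}

\begin{ex}
The dependence of $\pen(m,p,\delta)$ on the other models is real. Let $S_1$ be the constants, let $S_2$ be the histograms on $d$ equal cells, and let $\pi_i=N/n\le1/8$. The normalized indicator of a cell is at distance $(1-\sqrt{aN/(d\ell_0)})_+$ from $\mathcal B(a,\ell_0)$. Hence $\beta_{\ell_0}(S_2,\pi)\ge\frac14\min(1,d\ell_0/N)$. Any finite factor for $S_2$ therefore forces $\eta_1\ge\frac1{256}\min(1,d\ell_0/N)$, although $S_1$ has dimension one. Remark \ref{compare} avoids this effect by using the known bound $\bar L$.
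\end{ex}

\subsection{Effective sample size}

Let $0<\eta\le c_0/C_3$ and $d=\max_md_m$. Let $\hat p$ minimize $\sum_ip_i$ among the schemes for which every model satisfies [AP] and $\pen(m,p,\delta)\le C_3\eta$. This set is compact and contains $(1,\ldots,1)$. With the scheme $\hat p$, inequality \eqref{oracle} has the factor $1+C\eta$ for all models.

\begin{cor}\label{size}
If some $\eta$-accurate model selection procedure for $S_1,\ldots,S_M$ uses $N$ labels on average, then
\[
\sum_i\hat p_i\le C\Big(1+\frac{\log M}{\log(1/\delta)}+\eta\log\frac d\delta\Big)N.
\]
In particular, $\sum_i\hat p_i\le CN$ when $\delta\le1/M$ and $\eta\le1/\log(d/\delta)$.
\end{cor}

\begin{ex}
Christoffel sampling takes $p_i$ proportional to $\tau_i=\max_{m,j}(R_{mj})_{ii}$. It can be exponentially worse than $\hat p$. Let $M\ge2$ be a power of two and $n=2M$. Let $\chi_1,\ldots,\chi_M\in\RR^M$ be orthonormal with entries $\pm M^{-1/2}$, and let $S_m$ be spanned by
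\[
f_m=(\sqrt{1-\eta}\,\chi_m,\ \sqrt\eta\,e_m).
\]
Take $p_i=1\wedge 2\ell_*/(\eta M)$ on the first half of the coordinates and $p_i=0$ on the second. Let $A$ be $R_{mj}$ with its last $M$ columns set to zero. Then $\|R_{mj}-A\|^2=\eta$ and $\|Ae_i\|^2\le2/M$, so $\alpha_{\ell_*}(S_m+S_j,p)\le\eta$. Thus [AP] holds and $\pen(m,p,\delta)\le2\eta$, with at most $2\log(M/\delta)/\eta$ labels on average.

On the other hand, $\tau_i=2(1-\eta)/M$ on the first half and $\tau_i=\eta$ on the second. A Christoffel sample of expected size $N\le\eta M/4$ meets the support of $f_1$ with probability at most $2N/(\eta M)\le1/2$. When it misses that support, it cannot distinguish $y=f_1$ from $y=0$. Since \eqref{guar} requires exact recovery of both, no finite factor is achievable.
\end{ex}

\begin{rem}
For fixed $\delta$, a factor $\log M$ separates our upper and lower bounds, and we do not determine for which collections it is needed. The first part of [AP] is not matched by a lower bound, which accounts for the term $\eta\log(d/\delta)$. The lower bounds do not cover sequential designs. We make no claim about computing time.
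\end{rem}

\section{Appendix}\label{apen}

We use the following standard facts, for which see \citet{BLM}. Below, $(s_i)$ are independent random signs.
\begin{itemize}
\item Symmetrization: $\E\sup_h\sum_i(X_i(h)-\E X_i(h))\le2\E\sup_h\sum_is_iX_i(h)$ for independent processes $X_i$.
\item Contraction: $\E\sup_{a\in\mathcal T}\sum_is_i\varphi_i(a_i)\le\E\sup_{a\in\mathcal T}\sum_is_ia_i$ for bounded $\mathcal T$ and $1$-Lipschitz functions $\varphi_i$ vanishing at $0$.
\item Bounded differences: if each of $k$ independent variables can change a function by at most $1/k$, the function exceeds its mean by $1/4$ or more with probability at most $e^{-k/8}$.
\item Bernstein's inequality in moment form: under [MC], $\|\langle a,\varepsilon\rangle\|_{L^k}\le C\sigma(\sqrt k\|a\|+k\|a\|_\infty)$ for even $k\ge2$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{noise}]
By scaling we may assume $\sigma=\|B\|=1$. Put $F=\|B\|_F^2$. Let $k\ge2$ be even, and let $G$ be a standard Gaussian vector independent of $\varepsilon$. Gaussian concentration bounds the $L^k$ norm of $\|B^tG\|$ by $C(\sqrt F+\sqrt k)$. Moreover,
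\[
\E\|B^tG\|_\infty^k\le k^{k/2}\sum_i\|Be_i\|^k\le k^{k/2}F.
\]
We bound the $L^k$ norm of $\langle G,B\varepsilon\rangle$ from below given $\varepsilon$, and from above by Bernstein's inequality given $G$. After division by $\sqrt k$ this yields
\[
(\E\|B\varepsilon\|^k)^{1/k}\le C(\sqrt F+\sqrt k+kF^{1/k})\le C(\sqrt F+k),
\]
because $F^{1/k}=(\sqrt F)^{2/k}\le1+2\sqrt F/k$. Markov's inequality with an even $k\in[2\ell,2\ell+2]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
We correct residuals with fresh samples, as in \citet{Kri}, and finish with the metric median of Nemirovsky and Yudin \citep[see][]{HS}.

Let $T=\lceil\log_2(12d/\delta)\rceil\le4\log(d/\delta)$. Split the first third into $2T$ independent $6T$-samples $D_1,\ldots,D_T,D'_1,\ldots,D'_T$. Let $A=RA$ attain $\alpha_{\log(d/\delta)}(S,p)$. For $x\in S$ and any one $D$ of these samples, the update $x^+=x+AD(y-x)$ lies in $S$ and satisfies $x^+-Ry=(AD-R)(y-x)$. Since $25c_0\le2^{-10}$, \eqref{var} gives
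\begin{equation}\label{contr}
\E\|x^+-Ry\|^2\le2^{-10}\big(\|y-Ry\|^2+\|x-Ry\|^2\big).
\end{equation}

\emph{An estimator that is exact on $S$.} Start from $x=0$ and update with $D_1,\ldots,D_T$. The result is $Gy$, where $G:\RR^n\to S$ is a known linear map that reads only observed coordinates. Put $r=y-Ry$. Iterating \eqref{contr} with the input $y$ replaced by a unit vector $h\in S$, and then by $r$, we get
\[
\E\|Gh-h\|^2\le2^{-10T},\qquad \E\|Gr\|^2\le\|r\|^2/1023.
\]
Let $G_S$ be the restriction of $G$ to $S$, and let $\Omega=\{\|G_S-I_S\|\le1/2\}$. Summing over an orthonormal basis of $S$ and using Markov's inequality gives $P(\Omega^c)\le4d\,2^{-10T}$. Put $v_0=G_S^{-1}Gy$ on $\Omega$, and $v_0=0$ otherwise. On $\Omega$ we have $v_0-Ry=G_S^{-1}Gr$ and $\|G_S^{-1}\|\le2$. Hence $\E[1_\Omega\|v_0-Ry\|]\le\|r\|$.

\emph{Raising the confidence.} Update $v_0$ successively with $D_1',\ldots,D_T'$ to obtain $v_1,\ldots,v_T$. Let $v$ be the center of a smallest closed ball that is centered at one of these $T$ points and contains more than half of them, counted with multiplicity.

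If $r=0$, all these points equal $Ry$ on $\Omega$, and we are done. Otherwise put
\[
\rho_t=\|v_t-Ry\|/\|r\|,\qquad Z_t=1\vee\rho_t,\qquad \kappa_t=\#\{1\le i\le t:\rho_i>1\}.
\]
By \eqref{contr}, the conditional mean of $\rho_t$ given the past is at most $Z_{t-1}/16$. Since $Z_t16^{\kappa_t-\kappa_{t-1}}\le1+16\rho_t$, the conditional mean of $Z_t16^{\kappa_t}$ is at most $2Z_{t-1}16^{\kappa_{t-1}}$. Therefore
\[
\E[1_\Omega16^{\kappa_T}]\le2^T\E[1_\Omega Z_0]\le2^{T+1},\qquad P(\Omega,\ \kappa_T\ge T/2)\le2^{1-T}.
\]
So, outside an event of probability at most $4d\,2^{-10T}+2^{1-T}\le3d\,2^{-T}\le\delta/4$, more than half of the points are within $\|r\|$ of $Ry$. The ball defining $v$ then has radius at most $2\|r\|$ and contains one of them. Thus $\|v-Ry\|\le3\|r\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{refine}]
We apply the uniform median-of-means argument of \citet{LM} to clipped test vectors. Write $\alpha=\alpha_1(S,p)$, $\beta=\beta_{\ell_0}(S,p)$ and $\theta=\alpha+\beta$. Let $A$ attain $\alpha$. Let $\Pi$ be the nearest point map onto $\mathcal B(\beta,\ell_0)$, which clips each coordinate in $U$. Below, $h$ ranges over the unit sphere of $S$. The vector $g(h)=\Pi(A^th)$ satisfies
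\begin{equation}\label{bias}
\|h-g(h)\|\le\|h-\Pi h\|+\|h-A^th\|\le\sqrt\beta+\sqrt\alpha\le2\sqrt\theta .
\end{equation}
Take an odd $k\in[16\ell_0,17\ell_0]$ and split the second third into independent $3k$-samples $D_1,\ldots,D_k$. Define
\[
\mu(h)=\med_{t\le k}\,\langle g(h),D_tz\rangle,\qquad
\hat z\in\arg\min_{x\in S}\ \sup_h|\mu(h)-\langle h,x\rangle|.
\]
Put $X_t(h)=\langle g(h),(D_t-I)z\rangle$ and $\rho=56\sqrt\theta\|z\|$. If $\rho=0$, then $\mu(h)=\langle h,z\rangle$ and $\hat z=Rz$. Otherwise let $\psi(a)=\min\{1,(|a|/\rho-1)_+\}$. By \eqref{var} and Chebyshev's inequality,
\[
\E\psi(X_t(h))\le51\beta\|z\|^2/\rho^2\le1/8 .
\]
Symmetrization and contraction over $t$ then give
\[
\E\sup_h\frac1k\sum_t\psi(X_t(h))\le\frac18+\frac2{k\rho}\,\E\sup_h\sum_ts_tX_t(h).
\]

Now $\sum_ts_tX_t(h)=\sum_i\zeta_ig_i(h)$, where $\zeta_i=z_i\sum_ts_t((D_t)_{ii}-1)$ and $i$ runs over the indices with $0<p_i<1$. Given the signs, the $\zeta_i$ are independent and centered, with $\E\zeta_i^2\le3k^2z_i^2/p_i$. We symmetrize again, this time over $i$ with new signs $s_i'$, and remove the clipping by contraction:
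\[
\E\sup_h\sum_i\zeta_ig_i(h)\le2\,\E\sup_h\sum_is_i'\zeta_i\langle Ae_i,h\rangle
\le2\Big(\sum_i\|Ae_i\|^2\,\E\zeta_i^2\Big)^{1/2}\le2k\sqrt{3\alpha}\,\|z\|.
\]
Hence $\sup_hk^{-1}\sum_t\psi(X_t(h))$ has mean at most $1/8+4\sqrt3/56\le1/4$. By bounded differences, it is less than $1/2$ with probability at least $1-e^{-k/8}\ge1-\delta^2$.

On that event, for every $h$, more than half of the $|X_t(h)|$ are below $2\rho$. With \eqref{bias} this gives $\sup_h|\mu(h)-\langle h,Rz\rangle|\le114\sqrt\theta\|z\|$. The definition of $\hat z$ yields $\|\hat z-Rz\|\le228\sqrt\theta\|z\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to prove the form \eqref{oracle2}. That expression is deterministic, so we fix a model $m$ minimizing it subject to [AP]. Let $b=\|y-R_my\|^2$. We use three events.

\emph{The noise.} Let $W$ be the diagonal matrix with $\xi=W\varepsilon$, so that $\sigma^2\|W\|^2\le\nu$. Apply Lemma \ref{noise} to $W$ and to each $R_{mj}W$. Except with probability $(M+1)(\delta/M)^2\le\delta/8$,
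\begin{equation}\label{ev1}
\|\xi\|^2\le C_1(\E\|\xi\|^2+\nu\ell_*^2),\qquad \|R_{mj}\xi\|^2\le C_1\nu(d_m+d_j+\ell_*^2)\quad\text{for all }j.
\end{equation}
In particular,
\begin{equation}\label{bb}
b\le2\|x_0-x_m\|^2+2\|\xi\|^2\le C(L(x_m)+\nu\ell_*^2).
\end{equation}

\emph{The fit in $S_m$.} Apply Theorem \ref{fixed} conditionally on $y$, and note that $\ell_0\le\ell_*$. Except with probability $\delta/2$,
\begin{equation}\label{ev2}
\|\hat x_m-R_my\|^2\le C(\alpha_1(S_m,p)+\beta_{mm})\,b,\qquad\text{and hence}\quad\|y-\hat x_m\|^2\le Cb.
\end{equation}
Of the other fits we use only that $\hat x_j\in S_j$.

\emph{The comparisons with $S_m$.} Condition on $y$ and on all the fits. By \eqref{var}, each $|\langle g_{jm},(D_t-I)z_{jm}\rangle|$ exceeds $2\sqrt{51\beta_{mj}}\,\|z_{jm}\|$ with probability at most $1/4$. At least half of them do so with probability at most $e^{-k/8}\le(\delta/M)^2$. Also $\|h_{jm}-g_{jm}\|\le\sqrt{\beta_{mj}}$, since $h_{jm}\in S_m+S_j$. So, except with probability $\delta/16$, for all $j$,
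\begin{equation}\label{ev3}
|\hat\Gamma_{jm}-2\langle\hat x_m-\hat x_j,z_{jm}\rangle|\le32\sqrt{\beta_{mj}}\,\Delta_{jm}\|z_{jm}\|.
\end{equation}

The three events hold together with probability at least $1-\delta$, and we work on their intersection. We have $\|z_{jm}\|\le\|y-\hat x_m\|+\Delta_{jm}/2$, and $16\sqrt{\beta_{mj}}\le1/8$ by [AP]. The right side of \eqref{ev3} is therefore at most
\[
\tfrac18\Delta_{jm}^2+32\sqrt{\beta_{mj}}\,\Delta_{jm}\|y-\hat x_m\|\le\tfrac14\Delta_{jm}^2+2048\,\beta_{mj}\|y-\hat x_m\|^2 .
\]
Next,
\[
L(\hat x_j)-L(\hat x_m)=2\langle\hat x_m-\hat x_j,z_{jm}-\xi\rangle,\qquad
2|\langle\hat x_m-\hat x_j,\xi\rangle|\le\tfrac14\Delta_{jm}^2+4\|R_{mj}\xi\|^2 .
\]
Subtract $H_{jm}$ and use \eqref{ev1} and \eqref{ev2}. The terms in $\Delta_{jm}^2$ and in $d_j$ cancel, which leaves
\begin{equation}\label{pair}
L(\hat x_j)-L(\hat x_m)-H_{jm}\le C\beta_{mj}b-\Lambda_j+\Lambda_m+4C_1\nu(2d_m+\ell_*^2).
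\end{equation}

Let $V=\sum_j\lambda_j\|\hat x_j-\hat x\|^2$, so that $L(\hat x)=\sum_j\lambda_jL(\hat x_j)-V$. All terms of $H$ except the last are antisymmetric. Hence $\lambda^tH\lambda=\frac12\sum_{j,j'}\lambda_j\lambda_{j'}\Delta_{jj'}^2=V$, and \eqref{game} gives
\[
L(\hat x)-L(\hat x_m)\le\sum_j\lambda_j\big[L(\hat x_j)-L(\hat x_m)-H_{jm}\big].
\]
This is at most the maximum over $j$ of the right side of \eqref{pair}. Finally,
\begin{align*}
L(\hat x_m)-L(x_m)=\|\hat x_m-x_m\|^2&\le2\|\hat x_m-R_my\|^2+2\|R_m\xi\|^2\\
&\le C(\alpha_1(S_m,p)+\beta_{mm})\,b+C\nu(d_m+\ell_*^2).
\end{align*}
Add the two bounds and use $\beta_{mm}\le\beta_{mj}$. Since the indices are at most $1$, substituting \eqref{bb} gives \eqref{oracle2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
We hide a perturbation on a set that the design misses with probability larger than $\delta$. The same device is used for mean estimation by \citet{DLLO}.

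Let $0<a<\beta_{\ell_0}(S_m+S_j,\pi^+)$. If the index is zero there is nothing to prove. Some unit vector $h\in S_m+S_j$ has squared distance more than $a$ from the box $\mathcal B(a,\ell_0)$ of the scheme $\pi^+$. Write $w(I)=\sum_{i\in I}h_i^2$, and let
\[
I_0=\{i:\ \pi_i\le1/8,\ h_i^2>a\pi_i/\ell_0\}.
\]
Setting the coordinates of $h$ in $I_0$ to zero gives a point of the box, so $w(I_0)>a$.

There is a set $I\subset I_0$ with $w(I)>a/16$ and $\sum_{i\in I}\pi_i\le\ell_0/8$. Indeed, if some $i\in I_0$ has $h_i^2>a/16$, take $I=\{i\}$. Otherwise add points of $I_0$ until $w(I)$ first exceeds $a/16$. Then $w(I)\le a/8$, and $\sum_{i\in I}\pi_i\le\ell_0w(I)/a\le\ell_0/8$.

Write $h=f-g$ with $f\in S_m$ and $g\in S_j$. Let $\mathcal G$ be the event, determined by $J$ and the auxiliary randomness, on which
\[
|J\cap I|\le\ell_0/2,\qquad w(J\cap I)\le w(I)/2,\qquad \text{and $\tilde x=g$ when the labels are $y=g$.}
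\]
By Markov's inequality, each of the first two conditions fails with probability at most $1/4$. By \eqref{guar} for $S_j$, the third fails with probability at most $\delta$. So $P(\mathcal G)\ge7/16$.

Let $K$ be an independent uniformly random subset of $I$. For each outcome in $\mathcal G$, the set $K$ misses $J$ with probability at least $2^{-\ell_0/2}$. Given this, $K$ is a uniform subset of $I\setminus J$. By symmetry under complementation, $w(K)\ge w(I)/4$ then has probability at least $1/2$. Averaging over $K$, we find a fixed set $K$ with $w(K)>a/64$ and
\[
P(\mathcal G,\ J\cap K=\emptyset)\ge\tfrac7{32}\,2^{-\ell_0/2}\ge\tfrac7{32}\,\delta^{0.35}>\delta .
\]
The last step uses $\delta^{-0.65}\ge16^{0.65}>6$.

Take $y=g+h1_K/w(K)$. Then $\|y-g\|^2=1/w(K)$ and $\|y-f\|^2=1/w(K)-1$. With probability more than $\delta$, the estimator sees the labels of $g$ and returns $g$. So \eqref{guar} for $S_m$ requires
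\[
1/w(K)\le(1+\eta_m)(1/w(K)-1),
\]
which implies $\eta_m\ge w(K)>a/64$. Now let $a$ increase to the index.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
We obtain a Gaussian prior by duality, as in \citet{JN} and \citet{PWX}. Write $R=R_m$ and $\alpha=\alpha_1(S_m,\pi^+)$, and assume $\alpha>0$. Suppose first that $\tilde x\in S_m$. By Pythagoras, \eqref{guar} implies
\begin{equation}\label{local}
P(\|\tilde x-Ry\|^2>4\eta_m)\le\delta\qquad\text{whenever }\|y\|\le2.
\end{equation}
We use only this consequence.

Let $U_+=\{i:0<\pi_i\le1/8\}$, and let $\mathcal A$ be the space of matrices with $Ae_i=0$ whenever $\pi_i=0$. Consider the pairs $(\Sigma,\gamma)$ with $\Sigma$ positive semidefinite, $\gamma\in[0,\infty)^n$ supported on $U_+$, and $\tr\Sigma+\sum_i\gamma_i=1$. Put
\[
F(A;\Sigma,\gamma)=\tr\big((R-A)\Sigma(R-A)^t\big)+\sum_{i\in U_+}\gamma_i\|Ae_i\|^2/\pi_i .
\]
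Then $\alpha=\min_{A\in\mathcal A}\max_{\Sigma,\gamma}F$. The function $F$ is convex in $A$ and linear in the pair, and the pairs form a compact convex set. By the minimax theorem, some pair satisfies $F(A;\Sigma,\gamma)\ge\alpha$ for all $A\in\mathcal A$.

Draw $y\sim N(0,\Sigma+\operatorname{diag}\gamma)$ independently of $J$ and of the auxiliary randomness. Then $\E\|y\|^2=1$. Given $J$ and $y_J$, the vector $Ry$ is Gaussian with mean $A_Jy$, for a matrix $A_J$ whose columns vanish outside $J$. Its conditional covariance does not depend on $y_J$ and has trace
\[
V_J=\tr\big((R-A_J)\Sigma(R-A_J)^t\big)+\sum_i\gamma_i\|(R-A_J)e_i\|^2 .
\]

We claim that $\mathcal E=\{V_J<\alpha/8\}$ has probability less than $1/4$. Suppose not. Write $\E'$ for expectation given $\mathcal E$, and let $\bar A=\E'A_J\in\mathcal A$. Since $P(i\in J\mid\mathcal E)\le4\pi_i$, the Cauchy--Schwarz inequality gives $\|\bar Ae_i\|^2\le4\pi_i\,\E'\|A_Je_i\|^2$. So for $i\in U_+$,
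\[
\E'\|(R-A_J)e_i\|^2\ge\E'\|A_Je_i\|^2-\|\bar Ae_i\|^2\ge\frac{\|\bar Ae_i\|^2}{8\pi_i}.
\]
Jensen's inequality for the trace term now gives $\E'V_J\ge F(\bar A;\Sigma,\gamma)/8\ge\alpha/8$. This contradicts the definition of $\mathcal E$.

Let $G$ be a centered Gaussian vector whose covariance has eigenvalues $\omega_i$ with sum $V>0$. Then
\[
P(\|G\|^2\le V/50)\le e^{1/2}\,\E e^{-25\|G\|^2/V}=e^{1/2}\prod_i(1+50\omega_i/V)^{-1/2}\le\sqrt{e/51}<1/4 .
\]
By the inequality of \citet{And}, translating a centered ball cannot increase its measure under a centered Gaussian law. Hence, given $J$, $y_J$ and the auxiliary randomness, and outside $\mathcal E$, we have $\|\tilde x-Ry\|^2>\alpha/400$ with probability at least $3/4$. Also $P(\|y\|>2)\le1/4$. So with probability at least $1/4$, both $\|y\|\le2$ and $\|\tilde x-Ry\|^2>\alpha/400$. Since $\delta<1/4$, \eqref{local} forces $4\eta_m\ge\alpha/400$.

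Now let $\tilde x$ take values in $\bigcup_jS_j$, with $S_m$ maximal. A real vector space is not a finite union of proper subspaces. After scaling, we can therefore find $g\in S_m$ at distance more than $2+2\sqrt{1+\eta_m}$ from every $S_j\ne S_m$. Run the estimator on $y+g$, where $\|y\|\le2$. Whenever the inequality in \eqref{guar} holds, the output is within $2+2\sqrt{1+\eta_m}$ of $g$, so it lies in $S_m$. Thus the estimator $y\mapsto R\,\tilde x(y+g)-g$ satisfies \eqref{local}, and the previous argument applies to it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Let $\pi$ be the inclusion probabilities of the given procedure. Put
\[
s=\frac{\ell_*}{\ell_0}+\frac{C_3\eta}{c_0}\log\frac d\delta,\qquad p=1\wedge s\pi^+ .
\]
Since $s\ell_0\ge\ell_*$, inequalities \eqref{scale} and \eqref{nec} give $\pen(m,p,\delta)\le C_3\eta\le c_0$. They also give $\alpha_s(S_m,p)\le C_3\eta$, and therefore
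\[
\alpha_{\log(d_m/\delta)}(S_m,p)\le\max\{1,\log(d/\delta)/s\}\,C_3\eta\le c_0 .
\]
So $p$ is feasible in the definition of $\hat p$, and $\sum_i\hat p_i\le\sum_ip_i\le8sN$.
\end{proof}

\end{document}
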